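# The Price of Censored Data in Learning to Control a System with Known Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much censored data can slow down learning in a stochastic control problem. We consider systems whose dynamics and costs are known functions of $d$ censored input streams, such as sales or admitted arrivals. The inputs are integer-valued, independent over time and have a common unknown distribution. A learner competes with the best of $N$ policies over $T$ episodes of $H$ periods, each with cost in $[0,1]$. We assume no convexity or monotonicity, and our bounds do not depend on the number of states, actions or input values. For large enough $N$ and $T$, the worst-case regret without censoring is of order $\sqrt{T\log N}$. Censoring multiplies it by a factor of order $\sqrt{d\log H}$ when there are $d\le H$ independent streams, and by a factor of order $\sqrt H$ when a fixed number $d\ge2$ of streams may be dependent. For independent streams, we also obtain square-root regret, up to logarithmic factors, for average-cost problems with restarts and bounded bias. The algorithms enumerate the policies, so the guarantees concern data rather than computation.

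Keywords: Markov decision processes; censored data; regret; inventory and queueing control.

## 1 Introduction

Many systems do not record the random variables that drive them. A store records sales rather than demand, and a queue with a finite buffer records admissions rather than arrivals. What is recorded depends on the policy in use, so the data collected under one policy may be insufficient to evaluate another. Kunnumkal and Topaloglu (2008) present this censored data problem as a main reason to use model-free methods. They prove the convergence of a Q-learning algorithm that exploits monotonicity, and test it on batch service problems with one and two censored arrival streams. They do not quantify what censoring costs.

We answer this question in the worst case over all systems with known dynamics. Two extremes are well understood. If the inputs are recorded in full, then each of $N$ policies can be simulated on the same data, and the regret over $T$ episodes is of order $\sqrt{T\log N}$. If each policy has to be evaluated by running it, then the regret is of order $\sqrt{TN}$. We show that censoring of independent streams leaves us close to the first extreme: a logarithmic number of real runs per stream provides enough data to simulate a typical policy exactly. Dependence between two streams makes censoring substantially more expensive, although the regret remains logarithmic in $N$.

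Most earlier work treats one system at a time. Huh and Rusmevichientong (2009), Huh et al. (2011) and Besbes and Muharremoglu (2013) study newsvendor-type problems, and the last of these compares censored with uncensored learning. Square-root regret is known for base-stock policies with lead times (Zhang, Chao and Shi (2020), Agrawal and Jia (2022)), for fixed ordering costs (Yuan, Luo and Shi (2021)) and for uncertain supply (Chen, Jiang, Zhang and Zhou (2024)). Lyu, Zhang and Xin (2024) simulate lost-sales policies by using the Kaplan–Meier estimator. Gong and Simchi-Levi (2020) exploit one-sided feedback in Q-learning, and Qin, Simchi-Levi and Zhu (2026) give lower bounds for logged inventory data. The positive results use properties of the particular system, such as convexity or an ordering of the policies by how much they reveal.

There are also results for classes of problems. Agarwal, Ghuge and Nagarajan (2024) treat monotone stochastic optimization problems, including censored feedback. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen the semi-bandit bounds, and Harada, Kawase and Sumita (2026) study semi-bandit feedback beyond monotonicity. Wan et al. (2024) allow general known dynamics, with regret polynomial in the number of input values. When the dynamics are unknown, a small value of $\log N$ does not make learning tractable (Jia et al. (2023)). We know of no earlier bound for general censored systems that depends on the problem only through $d$, $H$ and $\log N$.

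Several of our tools are borrowed. We use the hazard representation of Kaplan and Meier (1958), replay from stored observations as in Mandel et al. (2016), weight doubling as in Clarkson (1995), elimination as in Even-Dar, Mannor and Mansour (2006), and the Russian roulette device from Monte Carlo methods (Hammersley and Handscomb (1964)). Our lower bounds embed the grouped bandit problem of Chen, He and Zhang (2024).

We make three contributions. 1) For independent streams, we show that the price of censoring is logarithmic in the horizon and identify its order. 2) For dependent streams, we construct a signed estimator that attains the optimal order in $H$, $T$ and $N$. 3) We prove lower bounds that match these results. They also show that dependence across many streams, or across periods, has an exponential price.

Section 2 states the main theorem and describes the algorithm. Section 3 bounds its regret under two assumptions, which Section 4 verifies. Section 5 proves the lower bounds, and Section 6 covers batch service and average-cost problems.

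## 2 Description of the Problem and the Algorithm

The inputs $W_1,W_2,\ldots$ are independent vectors with a common unknown distribution on $\mathbb Z_+^d$. We call their components *streams*. An episode starts from a fixed state and lasts $H\ge2$ periods. In period $h$, the state and the action determine a *level* $c_h\in\mathbb Z_+^d$, and we observe only the componentwise minimum
$$Y_h=W_h\wedge c_h .$$
The next state and the cost are known functions of the state, the action and $Y_h$. A linear penalty on lost sales fits this model, because the expectation of $W_h-Y_h$ differs from that of $-Y_h$ by a constant.

A deterministic policy $\pi$ is therefore described by two known maps. One gives the level $c_h$ as a function of $(Y_1,\ldots,Y_{h-1})$. The other gives the cost $\ell^\pi(Y_1,\ldots,Y_H)\in[0,1]$. Both are defined on all histories with $0\le Y_h\le c_h$ and are otherwise arbitrary. An *instance* is a set $\Pi$ of at most $N$ such policies. Every instance arises from some system, since the first action can select the policy.

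Let $J(\pi)$ be the expected cost of $\pi$. A learner runs policies $\pi_1,\ldots,\pi_T\in\Pi$ in successive episodes, and its regret is
$$\sum_{t=1}^T\Big[J(\pi_t)-\min_{\pi\in\Pi}J(\pi)\Big].$$
For a class of input distributions, let $R^*$ be the infimum of the numbers $R$ with the following property: every instance has a learner whose regret is at most $R$ with probability at least $2/3$, under every distribution in the class.

Throughout, $N,T\ge2$. The letter $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors.

**Theorem 1** *In the three cases below, respectively let*
$$A=1,\qquad A=d\lfloor\log_2H\rfloor,\qquad A=H\binom{d-2}{\lfloor (d-2)/2\rfloor},$$
*and assume that $N\ge256A^2$.*

*1) If the learner observes the uncensored inputs and $T\ge\log N$, then*
$$R^*\asymp\sqrt{T\log N}.$$

*2) If the streams are censored and independent, $d\le H$ and $T\ge(dH)^8\log N$, then*
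$$R^*\asymp\sqrt{d\,T\log H\,\log N}.$$

*3) If the streams are censored and may be dependent, $d\ge2$ and $T\ge(2^dH)^{11}\log N$, then*
$$\frac{2^{d/2}}{C\sqrt d}\,\sqrt{HT\log N}\;\le\; R^*\;\le\; C\,8^d\sqrt d\,\sqrt{HT\log N}.$$

The restrictions on $N$ and $T$ serve to make the bounds match. Propositions 6 and 9 give upper bounds for all values of the parameters.

All of our upper bounds use the algorithm in Figure 1, which calls a subroutine that we refer to as an *evaluator*. An evaluator has parameters $\sigma$, $\kappa$ and $k_0$. It receives a distribution $p$ on $\Pi$ and a number $s=2^k$ with $k\ge k_0$. It runs $\kappa s^2$ new episodes, using policies in the support of $p$. For each policy $\pi$, it then either returns an estimate $\hat J(\pi)$ or declares that $\pi$ *fails*.

Fix $\delta\in(0,1/2]$ and let $\Lambda=\log(2N/\delta)$. Let $k^*$ be the smallest $k\ge k_0$ with $\kappa4^k\Lambda\ge T$. We set
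$$M_{k_0}=\lceil10(\Lambda+1)\rceil,\qquad M_k=\lceil10(\Lambda+k^*-k+2)\rceil\quad\text{for }k_0<k\le k^*.$$

> 1) Declare all policies active. Set $k=k_0$.
>
> 2) Give each active policy weight 1. Repeat the following $M_k$ times: call the evaluator with $s=2^k$ and $p$ proportional to the weights, and double the weight of each active policy that fails.
>
> 3) For each active policy, take the median of its estimates from Step 2, or 0 if there are none. Deactivate the policies whose medians exceed the smallest median by more than $2\sigma2^{-k}$.
>
> 4) Move to phase $k+1$ and return to Step 2. Stop as soon as $T$ episodes have been run.

Figure 1: The elimination algorithm.

The algorithm stops by the end of phase $k^*$, and $2^{k^*}\le\max\{2^{k_0},2\sqrt T\}$.

## 3 Regret Analysis

We assume that the evaluator satisfies the following for every $p$ and every $s\in\{2^{k_0},\ldots,2^{k^*}\}$.

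(A.1) We have $\sum_\pi p(\pi)\,\mathbb P\{\pi\text{ fails}\}\le1/16$.

(A.2) For every $\pi$, we have $\mathbb P\{\pi\text{ does not fail and }|\hat J(\pi)-J(\pi)|>\sigma/s\}\le1/16$.

(A.1) asks only that a typical policy can be evaluated. The next lemma shows that weight doubling turns this into a guarantee for all policies.

**Lemma 2** *Assume that (A.1) and (A.2) hold. Conditional on the earlier phases, with probability at least $1-2Ne^{-M_k/10}$, every median in phase $k$ is within $\sigma2^{-k}$ of the corresponding expected cost.*

**Proof** By (A.1), each call multiplies the total weight by at most $17/16$ in conditional expectation. A policy that fails $M_k/4$ times has weight at least $2^{M_k/4}$. By Markov's inequality, such a policy exists with probability at most
$$N(17/16)^{M_k}2^{-M_k/4}\le Ne^{-M_k/10}.$$
Let $B(\pi)$ be the number of estimates for $\pi$ with error above $\sigma2^{-k}$. By (A.2), $\mathbb E\,2^{B(\pi)}\le(17/16)^{M_k}$. Hence the same bound applies to the event that $B(\pi)\ge M_k/4$ for some $\pi$. Outside these two events, fewer than a third of the estimates of each policy are inaccurate. □

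**Proposition 3** *Assume that (A.1) and (A.2) hold. With probability at least $1-\delta$, the regret of the algorithm in Figure 1 is at most*
$$C\big(\sigma\sqrt{\kappa T\Lambda}+\kappa4^{k_0}\Lambda\big).$$

**Proof** The exceptional probabilities in Lemma 2 sum to less than $\delta$. Outside the exceptional events, a best policy stays active, and every policy active in phase $k>k_0$ is within $8\sigma2^{-k}$ of optimal. Phase $k_0$ contributes at most its length, which is at most $C\kappa4^{k_0}\Lambda$. If $k^*>k_0$, then the remaining phases contribute at most
$$8\sigma\kappa\sum_{k=k_0+1}^{k^*}M_k2^k\le C\sigma\kappa\Lambda2^{k^*}\le C\sigma\sqrt{\kappa T\Lambda},\tag{1}$$
where we use $\kappa4^{k^*-1}\Lambda<T$. □

## 4 Verifying the Assumptions

Without censoring, we can run $s^2$ episodes and simulate every policy on their inputs. No policy fails, and Chebyshev's inequality gives (A.2) with $\sigma=2$, $\kappa=1$ and $k_0=0$. We now construct evaluators for censored data.

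### 4.1 Independent streams

For each stream $i$ and integer $w\ge0$, consider an infinite *tape* $(i,w)$ of bits. All bits are independent. Those on tape $(i,w)$ equal 1 with probability $\mathbb P\{W(i)=w\mid W(i)\ge w\}$, which we take to be 1 when it is undefined.

To generate an observation of stream $i$ at level $c(i)$, read the next unread bit on the tapes $(i,0),\ldots,(i,c(i)-1)$ in turn, stopping at the first 1. The observation is $w$ if this happens on tape $(i,w)$, and it is $c(i)$ if no 1 is found. Unread bits are independent of the past, so this procedure gives the correct distribution under any adaptive choice of levels.

We may therefore assume that the real episodes in a call are generated in this way from fresh tapes. The observations determine the bits that were read. Thus, the data *reveal* an initial segment of each tape.

A *replay* of a policy runs it on the same tapes, reading each from the beginning. On the infinite tapes, a replay has exactly the distribution of a real run. The learner can carry it out if it uses only revealed bits. For both real runs and replays, the number of bits read from tape $(i,w)$ is nonincreasing in $w$.

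**Lemma 4** *Consider runs of a fixed length of at most $L$ periods. Let $D=d(1+\lfloor\log_2L\rfloor)$ and $r=2\lceil32D\log(64D)\rceil$. Make $r$ real runs with policies drawn independently from $p$, and then replay one run of another policy drawn independently from $p$. With probability at least $15/16$, the replay uses only revealed bits.*

**Proof** For a run of a policy drawn from $p$ and $0\le j\le\lfloor\log_2L\rfloor$, let $b_{ij}$ be the number of tapes of stream $i$ from which at least $2^j$ bits are read. These tapes are $(i,0),\ldots,(i,b_{ij}-1)$. Let $\beta_{ij}$ be the largest integer with $\mathbb P\{b_{ij}\ge\beta_{ij}\}\ge1/(32D)$.

With probability at least $31/32$, the replay has $b_{ij}\le\beta_{ij}$ for all $D$ pairs $(i,j)$. Now split the real runs into two halves. With probability at least $1-2De^{-r/(64D)}\ge31/32$, each half contains, for every $(i,j)$, a run with $b_{ij}\ge\beta_{ij}$.

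Suppose that both events occur, and that the replay reads $x\in[2^j,2^{j+1})$ bits from tape $(i,w)$. Then $w<\beta_{ij}$, so two real runs each read at least $2^j$ bits from this tape. Together they reveal more than $x$ bits. □

Let a run consist of $s^2$ episodes, and take $L=4HT$. For each policy, we return the average cost in its replay, declaring failure if the replay needs an unrevealed bit. Lemma 4 gives (A.1). Chebyshev's inequality, applied on the infinite tapes, gives (A.2). The parameters are $\sigma=2$, $\kappa=r$ and $k_0=0$.

This value of $\kappa$ grows with $T$ because of tapes that are rarely reached. Our second evaluator removes this dependence by abandoning most replays that reach such tapes. Let $K=s^2$, and let $r$ now be an integer to be chosen. Each real episode uses its own policy, drawn independently from $p$.

1) Run $K$ pilot episodes. Let $m(i,w)$ be the number of them that read tape $(i,w)$, and set
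$$t(i,w)=\min\Big\{1,\frac{d\,(1+m(i,w))}{K+1}\Big\}^{1/2}.$$

2) Run $rK$ episodes on fresh tapes.

3) On these tapes, replay $K$ consecutive episodes of each policy. Give each replayed episode an independent uniform variable $U\in[0,1]$, and abandon it when it is about to read a tape with $t(i,w)<U$.

4) Give an abandoned episode weight $Z=0$. Give a completed episode weight $Z=1/\tau$, where $\tau$ is the smallest value of $t$ on the tapes that it read, or 1 if it read none. Return the average of $Z\ell^\pi$. Declare failure if an unrevealed bit is needed or the average $Q$ of $Z^2$ exceeds 64.

**Lemma 5** *This evaluator satisfies (A.1) and (A.2) with $\sigma=46$, for some $\kappa\le Cd\log(2dH)$ and some $k_0$ with $4^{k_0}\le C(dH)^3$.*

**Proof** We analyze the replays on the infinite tapes. Fix $\pi$ and the pilot. The replayed episodes are then independent and identically distributed. Each is distributed as an ordinary episode that is completed exactly when $U\le\tau$. Hence $\mathbb E\{Z\ell^\pi\}=J(\pi)$ and $\mathbb E Z^2=\mathbb E\{1/\tau\}$, which we denote by $v$.

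If $v\le128$, then the error exceeds $46/s$ with probability at most $128/46^2<1/16$. Suppose that $v>128$. Since $Z^2\le2K$, the variance of $Q$ is at most $2v$, so $\mathbb P\{Q\le64\}\le8/v<1/16$. This proves (A.2).

For (A.1), draw $\pi$ from $p$ and average over the pilot. An ordinary episode of $\pi$ is exchangeable with the pilot episodes. Rank these $K+1$ episodes by the number of tapes of stream $i$ that they read. The probability that at most $x$ of them read at least as many tapes as the ordinary episode is at most $x/(K+1)$. A union bound over the streams gives $\mathbb P\{\tau^2\le u\}\le u$ for $u<1$. Therefore, $\mathbb E Q=\mathbb E\{1/\tau\}\le2$ and $\mathbb P\{Q>64\}\le1/32$.

It remains to bound the probability of a shortage of bits. Fix a stream, and let $\mu(w)\le H$ be the expected number of bits that an ordinary episode reads from its tape $w$. This function is nonincreasing and eventually zero. Let $a_j=2^jH/K$, and define the intervals
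$$I_0=\{w:\mu(w)\le a_0\},\qquad I_j=\{w:a_{j-1}<\mu(w)\le a_j\}\quad\text{for }j\ge1 .$$
On $I_j$, Jensen's inequality gives $\mathbb E\,t\le\theta_j$, where $\theta_j=\min\{1,\sqrt{2da_j}\}$. A replayed episode reads a tape only if $U\le t$ on that tape. Hence the expected total demand on the first tape of $I_j$ is at most $Ka_j\theta_j$. In particular, some tape of $I_0$ is needed with probability at most $H\sqrt{2dH/K}$.

Consider a nonempty $I_j$ with $j\ge1$. The demand on its first tape exceeds $rKa_j/4$ with probability at most $4\theta_j/r$. The number of revealed bits on its last tape is a sum of independent variables in $[0,H]$, with mean above $rKa_j/2$. By Chebyshev's inequality, it is below $rKa_j/4$ with probability at most $8\cdot2^{-j}/r$. If neither event occurs, then there is no shortage on $I_j$.

A nonempty $I_j$ with $j\ge1$ has $a_j<2H$, so the corresponding values of $\theta_j$ sum to at most $C\log(2dH)$. The probability of a shortage on any stream is thus at most
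$$\frac{Cd\log(2dH)}{r}+\sqrt{\frac{2(dH)^3}{K}}.$$
This is at most $1/32$ when $r\ge Cd\log(2dH)$ and $K\ge C(dH)^3$ for a sufficiently large $C$. We take $\kappa=r+1$. □

We now apply Proposition 3 to the two evaluators. For the first one, the additive term is absorbed because the regret is at most $T$.

**Proposition 6** *Assume that the streams are independent, and let $D=d\log_2(8HT)$. For every instance and every $T$, the algorithm in Figure 1 attains either of the following regret bounds with probability at least $1-\delta$, depending on the evaluator:*
$$C\sqrt{T\Lambda D\log D},\qquad\quad C\sqrt{T\Lambda\,d\log(2dH)}+Cd^4H^3\Lambda\log(2dH).$$

### 4.2 Dependent streams

When the streams are dependent, observations of different streams cannot be spliced together. We replace exact simulation with an inclusion–exclusion formula.

Let $q=2^d$. For $z\in\mathbb Z_+^d$, let $E_z$ be the event that $W(i)=z(i)-1$ for every $i$ with $z(i)>0$, and let $f(z)=\mathbb P\{E_z\}$. Exactly $q$ of these events occur for each value of $W$, so $\sum_zf(z)=q$. If $z\le c$, then $W\wedge c$ tells us whether $E_z$ occurred.

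For a function $\phi$ and a vector $z\le c$ with support $I$, define
$$\Delta_c\phi(z)=\sum_{B\subseteq I}(-1)^{|I\setminus B|}\phi(y^B),$$
where $y^B(i)=z(i)-1$ for $i\in B$ and $y^B(i)=c(i)$ otherwise. Möbius inversion over the subsets of $\{i:W(i)<c(i)\}$ gives
$$\mathbb E\,\phi(W\wedge c)=\sum_{z\le c}f(z)\,\Delta_c\phi(z),\qquad|\Delta_c\phi(z)|\le q\|\phi\|,\tag{2}$$
where $\|\cdot\|$ is the maximum norm.

The evaluator runs $K=(d+2)Hs^2$ pilot episodes and $15K$ main episodes, each with its own policy drawn independently from $p$. Let $n_h(z)$ be the number of pilot episodes whose level in period $h$ is at least $z$. Let $\tilde f_h(z)$ be the fraction of these in which $E_z$ occurred in period $h$. Define $n'_h(z)$ and $\hat f_h(z)$ in the same way from the main episodes. We call $z$ *covered* in period $h$ if $n_h(z)\ge s$.

We cannot estimate $f(z)$ for an uncovered $z$, but we can bound it through events that involve fewer streams. Let $\mathbf e_i$ be the $i$-th unit vector. For covered $z\le c$, set
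$$g_h(z,c)=\begin{cases}1&\text{if }z+c(i)\mathbf e_i\text{ is uncovered for some }i\text{ with }z(i)=0\\ s/n_h(z)&\text{otherwise,}\end{cases}$$
so that $s/n_h(z)\le g_h(z,c)\le1$. We measure how poorly level $c$ is covered by
$$R_h(c)=\sum_{z\le c\text{ covered}}f(z)\,g_h(z,c),$$
and let $\tilde R_h(c)$ be the same sum with $\tilde f_h$ in place of $f$. Poorly covered levels are discounted by the factor $\chi_h(c)=\exp(-G\tilde R_h(c))$, where $G=336q^2$.

Fix a policy $\pi$. Let $\phi$ be a function of histories of length $h$, and let $x$ be a history of length $h-1$ at which $\pi$ uses level $c$. Define
$$(\hat P_h\phi)(x)=\chi_h(c)\sum_{z\le c\text{ covered}}\hat f_h(z)\,\Delta_c[\phi(x,\cdot)](z).\tag{3}$$
The evaluator computes
$$\hat J(\pi)=\hat P_1\cdots\hat P_H\ell^\pi,\qquad\hat\alpha=1-\hat P_1\cdots\hat P_H1 .$$
It declares failure if $\hat\alpha>10^5q^3/s$, or if $n_h'(z)<n_h(z)$ for some $h$ and some covered $z$.

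**Lemma 7** *Assume that $s\ge Cq^4H\log(2H)$ for a sufficiently large $C$. Let $c_1,\ldots,c_H$ be the levels in an episode that is independent of the pilot.*

*1) For all $h$ and $c$, we have $\sum_{z\le c\text{ uncovered}}f(z)\le qR_h(c)$.*

*2) Each of the following statements holds with probability at least $127/128$:*
$$n'_h(z)\ge n_h(z)\quad\text{for all $h$ and all covered $z$},\tag{4}$$
$$R_h(c)\le2\tilde R_h(c)+1/(q^2H)\quad\text{for all $h$ and $c$}.\tag{5}$$

*3) For any policy, the variable $\zeta=\max_{0\le h\le H}\sum_{j\le h}[R_j(c_j)/2-\tilde R_j(c_j)]$ satisfies $\mathbb E\,\zeta\le q/s$.*

*4) If the policy is drawn from $p$, then $\mathbb E\sum_h\tilde R_h(c_h)\le q/s$.*

The proof is in Section 8.

**Lemma 8** *This evaluator satisfies (A.1) and (A.2) with $\sigma=4\cdot10^5q^3$ and $\kappa=16(d+2)H$, for some $k_0$ with $2^{k_0}\le Cq^4H\log(2H)$.*

**Proof** Fix $\pi$ and a pilot that satisfies (5). Let $\mathbb E_\pi$ denote expectation over an independent episode of $\pi$, and define
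$$S_h=\prod_{j\le h}\chi_j(c_j),\qquad\alpha=1-\mathbb E_\pi S_H,\qquad\Gamma=\mathbb E_\pi\sum_hS_hR_h(c_h).$$
We bound the estimation error in terms of $\Gamma$, and then bound $\Gamma$ by a small multiple of $\alpha$.

*Bias.* Let $\bar P_h$ be the operator in (3) with $f$ in place of $\hat f_h$. Let $P_h$ be obtained from $\bar P_h$ by summing over all $z\le c$. By (2), $P_1\cdots P_h\phi=\mathbb E_\pi\{S_h\phi\}$. Part 1 of Lemma 7 gives
$$|(\bar P_h\phi-P_h\phi)(x)|\le q^2\chi_h(c)R_h(c)\|\phi\|.$$
By (5) and $G\ge2q^2$, we have $\chi_h(c)[1+q^2R_h(c)]\le e^{1/H}$. Thus, every product of consecutive operators $\bar P_h$ has norm at most $e$. Writing the difference below as $\sum_jP_1\cdots P_{j-1}(\bar P_j-P_j)\bar P_{j+1}\cdots\bar P_h\phi$, we obtain
$$|\bar P_1\cdots\bar P_h\phi-P_1\cdots P_h\phi|\le eq^2\Gamma\|\phi\|.\tag{6}$$

*Variance.* Whether (4) holds in period $j$ is determined by the policies and observations of the main episodes before that period. For the analysis, we replace $\hat f_j$ with $f$ in each period where it does not hold. This changes nothing when (4) holds throughout.

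Condition on the main episodes before period $j$, and let $a(z)$ be coefficients determined by them. The inputs in period $j$ are independent, and only $q$ events $E_z$ occur for each input. By the Cauchy–Schwarz inequality, $\sum_{z\text{ covered}}a(z)[\hat f_j(z)-f(z)]$ has mean zero and variance at most
$$q\sum_{z\text{ covered}}a(z)^2f(z)/n_j(z).\tag{7}$$

Let $v$ be the supremum of the variance of $\hat P_1\cdots\hat P_h\phi$ over $h\le H$ and nonrandom $\phi$ with $\|\phi\|\le1$. It is finite because there are finitely many histories. With $V_j=\bar P_{j+1}\cdots\bar P_h\phi$, we have
$$\hat P_1\cdots\hat P_h\phi-\bar P_1\cdots\bar P_h\phi=\sum_{j\le h}\hat P_1\cdots\hat P_{j-1}(\hat P_j-\bar P_j)V_j .$$
The terms on the right are martingale differences of the form just considered. Their coefficients are $a_j(z)=\hat P_1\cdots\hat P_{j-1}\xi_{j,z}$, where
$$\xi_{j,z}(x)=\chi_j(c)\,\mathbf 1\{z\le c\}\,\Delta_c[V_j(x,\cdot)](z),\qquad\|\xi_{j,z}\|\le eq .$$
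The coefficient $a_j(z)$ has mean $\bar P_1\cdots\bar P_{j-1}\xi_{j,z}$ and variance at most $e^2q^2v$. Using (6) for the mean,
$$\mathbb E\,a_j(z)^2\le e^2q^2\Big[2\,\mathbb E_\pi\big\{S_j\mathbf 1\{z\le c_j\}\big\}+2e^2q^4\Gamma^2+v\Big].$$
The sum of $f(z)/n_j(z)$ is at most $R_j(c)/s$ over the covered $z\le c$, and at most $q/s$ over all covered $z$. Hence (7) gives
$$v\le\frac{2e^2q^3\Gamma}{s}+\frac{e^2q^4H}{s}\big(2e^2q^4\Gamma^2+v\big).$$
Since $e^2q^4H/s\le1/2$, we obtain $v\le2e^2(q^2\Gamma+q/s)^2$. Together with (6), this shows that, for $\|\phi\|\le1$,
$$\Big(\mathbb E\big[\hat P_1\cdots\hat P_H\phi-\mathbb E_\pi\{S_H\phi\}\big]^2\Big)^{1/2}\le7(q^2\Gamma+q/s).\tag{8}$$

*Bounding $\Gamma$.* The sequence $S_h$ is nonincreasing in $[0,1]$, so summation by parts gives $\sum_hS_h[R_h(c_h)-2\tilde R_h(c_h)]\le2\zeta$. The inequality $x\le e^x-1$ gives $GS_h\tilde R_h(c_h)\le S_{h-1}-S_h$. Therefore,
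$$\Gamma\le2\alpha/G+2\,\mathbb E_\pi\zeta.\tag{9}$$

*Conclusion.* We now let the pilot be random. Consider five events: (4), (5), $\mathbb E_\pi\zeta\le128q/s$, and, for each of $\phi=1$ and $\phi=\ell^\pi$, the event that the error in (8) is at most 12 times its right side. By Lemma 7 and Markov's inequality, all five hold with probability at least $123/128$. In that case, (9) gives
$$|\hat\alpha-\alpha|\le\frac\alpha2+\frac{22{,}000\,q^3}{s},\qquad|\hat J(\pi)-J(\pi)|\le\frac{3\alpha}2+\frac{22{,}000\,q^3}{s},\tag{10}$$
where we use $|J(\pi)-\mathbb E_\pi\{S_H\ell^\pi\}|\le\alpha$.

If $\pi$ does not fail, then the first inequality gives $\alpha\le244{,}000\,q^3/s$. The second then bounds the error by $\sigma/s$, which proves (A.2).

If $\pi$ is drawn from $p$, then $1-S_H\le G\sum_h\tilde R_h(c_h)$ and Part 4 of Lemma 7 give $\mathbb E\,\alpha\le336q^3/s$. Thus, $\alpha\le43{,}008\,q^3/s$ with probability at least $127/128$. Together with (10), this gives $\hat\alpha\le10^5q^3/s$. The failure probability is at most $6/128$, which proves (A.1). □

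Proposition 3 now gives the following.

**Proposition 9** *For every instance, every input distribution and every $T$, with probability at least $1-\delta$, the algorithm in Figure 1 with this evaluator has regret at most*
$$C\,8^d\sqrt{dHT\Lambda}+Cd\,256^dH^3\Lambda\log^2(2H).$$

## 5 Lower Bounds

Our hard instances have $A$ groups of $m$ policies. Each group $j$ has its own sequence of independent, uniformly distributed vectors in $\{-1,1\}^m$. Under hypothesis $(j,i)$, the $i$-th component of the vectors in sequence $j$ instead has mean $\epsilon$. We call an instance *grouped* if it has the following properties.

1) The observations can be generated by reading successive vectors from these sequences, together with randomness that does not depend on the hypothesis.

2) Under every policy, an episode reads at most two vectors in expectation.

3) With probability at least $1-1/e$, an episode of policy $(j,i)$ reads a vector from sequence $j$. Its cost is $(1-\omega(i))/2$ if $\omega$ is the first such vector, and $1/2$ if there is none.

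The next lemma is a version of the lower bound of Chen, He and Zhang (2024). We give a direct proof for our setting.

**Lemma 10** *Consider a grouped instance with $m\ge256$ and $T\ge A\log m$. For a suitable $\epsilon$, every learner has regret at least $\sqrt{AT\log m}\,/48$ with probability at least $1/2$ under some hypothesis.*

**Proof** Let $n=\lceil17T/A\rceil\le18T/A$ and $\epsilon^2=(\log m)/(2n)\le1$. Let $\mathbb P_0$ be the distribution under which all vectors are uniform. Under $\mathbb P_0$, some sequence $j$ is read at most $2T/A$ times in expectation. It is therefore read at most $16T/A$ times with probability at least $7/8$.

Let $B$ be the event that sequence $j$ is read at most $n$ times. Let $B_i$ be the event that $B$ occurs and policy $(j,i)$ is run more than $T/2$ times. These events depend on sequence $j$ only through its first $n$ vectors.

Let $L_i$ be the likelihood ratio of these $n$ vectors under hypothesis $(j,i)$. Under $\mathbb P_0$, the variables $L_i$ are independent, with mean 1 and second moment $(1+\epsilon^2)^n\le\sqrt m$. Their average thus has standard deviation at most $m^{-1/4}$, and
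$$\frac1m\sum_i\mathbb P_{j,i}\{B\}\ge\frac78-\frac{m^{-1/4}}2\ge\frac34 .$$
The events $B_i$ are disjoint, so the Cauchy–Schwarz inequality gives
$$\frac1m\sum_i\mathbb P_{j,i}\{B_i\}\le\frac{m^{1/4}}m\sum_i\mathbb P_0\{B_i\}^{1/2}\le m^{-1/4}\le\frac14 .$$
Hence $\mathbb P_{j,i}\{B\setminus B_i\}\ge1/2$ for some $i$. Under this hypothesis, every other policy is worse than $(j,i)$ by at least $\epsilon/4$. On $B\setminus B_i$, the regret is at least $\epsilon T/8\ge\sqrt{AT\log m}\,/48$. □

**Proof of Theorem 1** The upper bounds follow from Section 4 with $\delta=1/3$. The conditions on $T$ absorb the additive terms, and $\log(2dH)\le3\log H$ when $d\le H$.

For the lower bounds, let $m=\lfloor N/A\rfloor$, so that $m\ge\max\{256,\sqrt N\}$. By Lemma 10, it suffices to construct a grouped instance with $A$ groups in each case. We identify a block of $2^m$ consecutive integers with $\{-1,1\}^m$.

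*Case 1.* With probability $1/H$, the first stream takes a value in one block, and otherwise it takes a fixed larger value. The other streams are constant. Every policy observes the block in all $H$ periods. An episode reads one vector in expectation, and reads none with probability at most $1/e$.

*Case 2.* Let $a=\lfloor\log_2H\rfloor$. For $j=1,\ldots,a$, each stream falls in the block $[(j-1)2^m,j2^m)$ with probability $2^{j-a-1}$. With the remaining probability it equals $a2^m$. There is one group for each stream and block, and the position within a block encodes a vector from the sequence of that group.

The policies for block $j$ of a stream set level $j2^m$ on that stream during the first $2^{a+1-j}\le H$ periods. All their other levels are zero. They see positions only in blocks $1,\ldots,j$ of that stream, so the expected number of vectors read is
$$2^{a+1-j}\sum_{l\le j}2^{l-a-1}<2 .$$
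They miss block $j$ with probability at most $1/e$.

*Case 3.* Let $\mathcal Z$ be the family of subsets of $\{3,\ldots,d\}$ of size $\lfloor(d-2)/2\rfloor$. The groups are the pairs $(j,Z)\in\{1,\ldots,H\}\times\mathcal Z$.

To generate an input, draw $j$ uniformly. For each $Z\in\mathcal Z$, draw a vector $\omega$ for group $(j,Z)$ and split it into shares, one for each stream in $\{1,2\}\cup Z$. The shares are uniform sign vectors, conditioned to have componentwise product $\omega$. Any proper subset of them is uniform and independent of $\omega$. Each stream encodes its shares as an integer in $[0,b)$, where $b=2^{m|\mathcal Z|}$. Finally, add $(j-1)b$ to stream 1 and $(H-j)b$ to stream 2.

In every period, the policies of group $(j,Z)$ use level $jb$ on stream 1, level $(H-j+1)b$ on stream 2, level $b$ on the streams in $Z$ and level zero elsewhere. If the drawn index is $j'$, then stream 1 shows its shares exactly when $j'\le j$, and stream 2 does so exactly when $j'\ge j$. No member of $\mathcal Z$ contains another. Thus, these policies see a complete set of shares only for their own group, which happens with probability $1/H$ in each period. The instance is grouped, and $|\mathcal Z|\ge2^{d-2}/d$ gives the stated bound. □

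Independence over time is also essential. Suppose that there is one stream, that the episodes are independent and identically distributed, and that the inputs within an episode may be dependent. Take one group for each set of $\lfloor H/2\rfloor$ periods. Split its vector into shares over those periods, and let its policies observe only those periods. Lemma 10 then applies with $A=\binom{H}{\lfloor H/2\rfloor}$, whereas the upper bound without censoring is unchanged. For large $N$ and $T$, the price of censoring is therefore exponential in $H$.

## 6 Applications

### 6.1 Batch service problems

In the batch service problems of Kunnumkal and Topaloglu (2008), products wait in a buffer of size $B$, and arrivals that do not fit are lost. The level is the free space after the service decision. We take the discounted cost over $H$ periods, scale it into $[0,1]$, fix $\delta$ and let $T$ be as large as Theorem 1 requires.

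With one product, there are $B+2$ policies that serve when the queue reaches a threshold. The regret against the best of them is $O(\sqrt{T\log H\log B})$.

With two products, there are $(B+1)^2$ states and at most $4^{B+1}$ stationary policies that are monotone in both queue lengths. The regret against the best of these is $O(\sqrt{BT\log H})$ for independent arrivals and $O(\sqrt{BHT})$ for dependent arrivals. We do not claim that these bounds are tight for these particular systems.

### 6.2 Average-cost problems

Lemma 4 depends only logarithmically on the length of a run, so it also applies to long runs without episodes. Suppose that each policy can be run indefinitely. Its cost in each period lies in $[0,1]$ and is a known function of the observed history. The learner can return the system to its initial state at cost $\rho$.

**Theorem 11** *Assume that the streams are independent. Assume also that there are numbers $J(\pi)\in[0,1]$ and a known $\sigma_0$ such that, for every $\pi\in\Pi$ and $L\ge1$, the average cost $\bar\ell^\pi_L$ over the first $L$ periods satisfies*
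$$\mathbb E\big[\bar\ell^\pi_L-J(\pi)\big]^2\le\sigma_0^2/L .\tag{11}$$
*Let $D=d\log_2(8T)$. There is a learner whose expected total cost over $T$ periods, including restarts, exceeds $T\min_\pi J(\pi)$ by at most*
$$C\sigma_0\sqrt{TD\log D\,\log(NT)}+C(1+\rho)\,D\log D\,\log(NT)\log T .$$

**Proof** We use the algorithm in Figure 1 with $\delta=1/T$, counting periods instead of episodes. The evaluator makes the $r$ runs of Lemma 4, with $L=4T$. Each run starts from the initial state and lasts $s^2$ periods. The evaluator returns the average cost in the replay of each policy, and declares failure if an unrevealed bit is needed. By Lemma 4 and (11), (A.1) and (A.2) hold with $\sigma=4\sigma_0$, $\kappa=r\le CD\log D$ and $k_0=0$.

Proposition 3 bounds the sum of $J(\pi_t)-\min_\pi J(\pi)$ over the periods, and its exceptional event adds at most 1 to the expectation. By (11), the expected cost of a run of length $l\le s^2$ exceeds $lJ(\pi)$ by at most $\sigma_0s$. After phase 0, these excesses sum to at most the left side of (1). Phase 0 lasts at most $Cr\Lambda$ periods. Finally, there are at most $r\sum_kM_k\le Cr\Lambda\log T$ restarts. □

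Condition (11) holds with $\sigma_0=1+2b$ if the average-cost evaluation equation of each policy has a constant gain and a bias function of span at most $b$. In that case, the centered total cost is a martingale with increments at most $1+b$, plus a term of size at most $b$.

## 7 Conclusions

We determined the worst-case price of censoring for systems with known dynamics, inputs that are independent and identically distributed over time, and a finite set of policies. For large $N$ and $T$, it is of order $\sqrt{d\log H}$ for $d\le H$ independent streams and of order $\sqrt H$ for a fixed number $d\ge2$ of dependent streams. Convexity and monotonicity are therefore not needed to overcome censoring. In our bounds, structural knowledge helps by reducing the number of policies.

Three questions remain. The base of the exponential dependence on $d$ in Theorem 1 lies between $\sqrt2$ and 8. Theorem 11 uses restarts, which many algorithms for specific inventory systems avoid. Finally, our algorithm enumerates the policies, and the evaluator for dependent streams works on their trees of histories. It would be useful to know which structural properties allow the same guarantees in polynomial time.

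## 8 Supplement

**Proof of Lemma 7** Condition on the pilot policies and the pilot observations before period $h$. This determines the pilot levels in period $h$, and hence $R_h$. For fixed $c$, the variable $\tilde R_h(c)$ is then a sum of $K$ independent variables in $[0,q/s]$, and its mean is $R_h(c)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation satisfies
$$\mathbb E\exp\Big(\frac sq\big[R_h(c)/2-\tilde R_h(c)\big]\Big)\le1.\tag{12}$$

*Part 1.* Suppose that $E_z$ occurs for an uncovered $z\le c$. Set the positive components of $z$ to zero one at a time. The zero vector is covered, so at some step we pass from an uncovered $z'$ to a covered $z''$ by setting a component $i$ to zero. The event $E_{z''}$ occurs. Since $z''+c(i)\mathbf e_i\ge z'$, this vector is uncovered, and so $g_h(z'',c)=1$. At most $q$ events occur together, which gives
$$\sum_{z\le c\text{ uncovered}}\mathbf 1\{E_z\}\le q\sum_{z\le c\text{ covered}}\mathbf 1\{E_z\}\,g_h(z,c).$$
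Taking expectations over $W$ proves the claim.

*Part 2.* The $16K$ levels in period $h$ are independent and identically distributed. Given their unordered collection, the pilot levels form a uniformly random subset of size $K$. At most $(16K+1)^d$ subsets of the collection consist of the levels that are at least some $z$.

If (4) is violated, then one of these subsets has size $u\ge s$ and has more than half of its members in the pilot. For a given subset, this has probability at most $2^u16^{-u/2}\le2^{-s}$. Thus, (4) is violated with probability at most $H(16K+1)^d2^{-s}$.

For (5), use the conditioning of (12). On axis $i$, group the integers $a\ge0$ according to two quantities: the number of pilot levels whose $i$-th component is at least $a$, and $\lfloor K\,\mathbb P\{W(i)<a\}\rfloor$. This divides the axis into at most $2K+1$ intervals.

Let $\underline c$ be obtained by rounding each component of $c$ down to the first point of its interval. Then $g_h(z,c)=g_h(z,\underline c)$ for covered $z\le\underline c$. If $E_z$ occurs with $z\le c$ and $z\not\le\underline c$, then $\underline c(i)\le W(i)<c(i)$ for some $i$. The latter event has probability at most $d/K$. Therefore,
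$$R_h(c)\le R_h(\underline c)+\frac{qd}K\le R_h(\underline c)+\frac1{2q^2H},\qquad\tilde R_h(c)\ge\tilde R_h(\underline c).$$
By (12), we have $R_h(\underline c)>2\tilde R_h(\underline c)+1/(2q^2H)$ with probability at most $\exp(-s/(4q^3H))$. Thus, (5) is violated with probability at most $H(2K+1)^d\exp(-s/(4q^3H))$.

Since $K=(d+2)Hs^2$, both violation probabilities are at most $1/128$ when $s/\log s\ge Cdq^3H$ for a sufficiently large $C$. The assumption on $s$ ensures this, because $d^2\le2q$.

*Part 3.* Fix the levels $c_1,\ldots,c_H$, which are independent of the pilot. By (12),
$$\exp\Big(\frac sq\sum_{j\le h}\big[R_j(c_j)/2-\tilde R_j(c_j)\big]\Big)$$
is a nonnegative supermartingale in $h$ that starts at 1. The maximal inequality gives $\mathbb P\{\zeta>x\}\le e^{-sx/q}$ for $x>0$. Integrating over $x$ proves the claim.

*Part 4.* The level $c_h$ is now exchangeable with the $K$ pilot levels in period $h$. For each $z$, symmetry gives
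$$\mathbb E\,\frac{\mathbf 1\{z\le c_h\}}{n_h(z)+1}\le\frac1{K+1}.$$
For covered $z$, we have $s/n_h(z)\le2s/(n_h(z)+1)$.

Next, fix $i$ with $z(i)=0$. Among the $K+1$ levels, consider those that are at least $z$. At most $s$ of them are matched or exceeded in component $i$ by fewer than $s$ of the others. By symmetry,
$$\mathbb P\{z\le c_h\text{ and }z+c_h(i)\mathbf e_i\text{ is uncovered}\}\le\frac s{K+1}.$$
Summing these bounds over $i$ and $z$ with weights $f(z)$, we obtain
$$\mathbb E\,\tilde R_h(c_h)=\mathbb E\,R_h(c_h)\le\frac{q(d+2)s}{K+1}\le\frac q{Hs}.$$
Summing over $h$ completes the proof. □
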